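# Link Functions and the Number of Latent Factors in Statistical Multi-Relational Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The RESCAL model describes a knowledge graph by one latent vector per entity, one matrix per relation, and a link function that turns bilinear scores into probabilities. Shi, Lu and Song (2019) showed how to estimate the number of latent factors consistently when the link is given.

We ask whether this number survives a change of link. For every pair of analytic links, we classify the probability tensors that have few factors under both. The entities and relations split into a bounded number of classes, and each block depends on a single index, is an exponential polynomial of an additive score, or is a polynomial of another low-rank tensor. The bound does not depend on the size of the graph, and no distribution is assumed for the latent vectors. For any two of the logistic, probit, complementary log-log and identity links, only the first kind of block occurs. Consequently, away from blockmodels, an information criterion run with a wrong one of the first three links selects one of the two largest candidate models. Maximizing the criterion over the link as well is consistent.

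**Keywords:** Blockmodel; Identifiability; Information criteria; Link function; RESCAL model; Tensor factorization.

## 1. Introduction

A knowledge graph with $n$ entities and $K$ relations can be stored as a binary $n\times n\times K$ tensor. The RESCAL model of Nickel et al. (2011) explains this tensor through an $s$-dimensional vector for each entity. Its original form is linear, and Nickel and Tresp (2013) introduced a logistic form. In both, $s$ is read as the number of attributes needed to describe an entity.

Shi, Lu and Song (2019) formulated the model for a general strictly monotone link. They proved identifiability for a fixed link, and consistency of a class of information criteria for the logistic link, without a parametric model for the latent vectors. Chen and Li (2022) obtained sharper penalty conditions for matrix factor models, again with a known link. In practice the link is chosen for convenience. It is therefore natural to ask which graphs have few factors under two different links.

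Psychometricians have long known that nonlinearity can produce spurious factors (McDonald and Ahlawat, 1974). Ganti et al. (2015) studied matrix completion after an unknown monotone transformation, which may raise the rank. Udell and Townsend (2019) gave upper bounds on the approximate rank of matrices generated by analytic latent variable models.

The closest exact results known to us are the following two. Guillot et al. (2017, Theorem B) proved that, for $2\le l\le n$ and $k<n-1$, a $C^k$ function that maps every positive semidefinite $n\times n$ matrix of rank at most $l$ entrywise to a matrix of rank at most $k$ is a polynomial. Levi-Civita (1913) proved that a smooth kernel $f(x+y)$ has finite rank only if $f$ is an exponential polynomial. The first result assumes that rank is controlled on a whole class of matrices, and the second prescribes the latent geometry. Neither describes the individual arrays on which a given transformation keeps the rank small.

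This paper makes two contributions. First, we classify those arrays for every pair of analytic links. The difficulty is that the latent vectors form an arbitrary finite set, so there is initially nothing to differentiate. We place them on a bounded number of analytic manifolds and solve the resulting functional equation by counting zeros of Wronskians. Second, we prove a stable form of the classification and use it to determine how information criteria behave under a wrong link.

Section 2 states the classification, and Section 3 treats model selection. Section 4 works out the standard links. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. The RESCAL model

### 2.1 Model setup

A *link* is a real-analytic function $g:\mathbb R\to\mathbb R$ with $g'>0$. Links act on tensors entrywise. In the RESCAL model the observations $Y_{ijk}\in\{0,1\}$ are independent, with

$$\Pr(Y_{ijk}=1)=g(\theta_{ijk}),\qquad \theta_{ijk}=a_i^TR_ka_j,\qquad 1\le i,j\le n,\quad 1\le k\le K, \tag{1}$$

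where $a_i\in\mathbb R^s$ and $R_k\in\mathbb R^{s\times s}$. Let $s(\theta)$ be the least $s$ for which a tensor $\theta$ has this form. It equals the dimension of the span of all rows and columns of the $K$ slices of $\theta$. In particular, it is subadditive.

An *$m$-partition* splits the entities into at most $m$ classes and the relations into at most $m$ classes. Its *blocks* are the sets $I\times J\times L$, where $I,J$ are entity classes and $L$ is a relation class.

Let $\mathcal B_m$ be the set of tensors that, on each block of some $m$-partition, depend on at most one of the indices $i,j,k$. This slightly enlarges the stochastic blockmodel, whose blocks are constant. A single block of this kind, extended by zero, needs at most two factors. Hence

$$s(f(\theta))\le 2m^3\quad\text{for every }\theta\in\mathcal B_m\text{ and every function }f. \tag{2}$$

### 2.2 Identifiability across links

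An *exponential polynomial of order at most $r$* is a real function on $\mathbb R$ that solves a nontrivial homogeneous linear differential equation of order at most $r$ with constant coefficients. Its translates span a space of dimension at most $r$.

A *bridge* between links $g$ and $\tilde g$ is a pair $(P,Q)$ of nonconstant exponential polynomials such that

$$g(P(t))=\tilde g(Q(t))\quad\text{for all }t\in\mathbb R. \tag{3}$$

By analyticity, it suffices to check (3) on an interval. The bridge is *polynomial* if $P$ and $Q$ are polynomials. Two links are *incompatible* if there is no bridge between them.

We begin with a continuous version of the problem. A kernel has *finite rank* if it is a finite sum $\sum_l\phi_l(x)\psi_l(y)$, and its *rank* is the least number of terms. A *box* is a nonempty product of open intervals.

**Lemma 1.** *Let $F(x,y)$ be a real-analytic kernel of finite rank on a box in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, depending on both $x$ and $y$. Let $f$ be strictly monotone on the range of $F$, and suppose that $G=f\circ F$ has finite rank. Then one of the following holds on some smaller box.*

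*(i) $F=p(H)$ and $G=q(H)$, where $p,q$ are nonconstant real polynomials and $H$ is an analytic kernel of finite rank.*

*(ii) $F=P(u(x)+v(y))$ and $G=Q(u(x)+v(y))$, where $u,v$ are analytic and $P,Q$ are nonconstant exponential polynomials. Their orders are at most the ranks of $F$ and $G$, respectively.*

No smoothness of $f$ is assumed in Lemma 1. Our main theorem assumes analytic links and removes all smoothness assumptions on the latent vectors.

**Theorem 2.1.** *Let $g,\tilde g$ be links, and let $s\ge1$ and $M\ge1$. There is an integer $m=m(g,\tilde g,s,M)$ with the following property, for all $n$ and $K$. Suppose that $\theta,\tilde\theta$ have entries in $[-M,M]$ and*

$$g(\theta)=\tilde g(\tilde\theta),\qquad s(\theta)\le s,\qquad s(\tilde\theta)\le s.$$

*Then there is an $m$-partition on each block of which one of the following holds.*

*(a) The pair $(\theta_{ijk},\tilde\theta_{ijk})$ depends on at most one of $i,j,k$.*

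*(b) $\theta_{ijk}=P(u_i+v_j+w_k)$ and $\tilde\theta_{ijk}=Q(u_i+v_j+w_k)$, for real numbers $u_i,v_j,w_k$ and a bridge $(P,Q)$ with orders at most $s$.*

*(c) $\theta_{ijk}=p(\eta_{ijk})$ and $\tilde\theta_{ijk}=q(\eta_{ijk})$, for a tensor $\eta$ with $s(\eta)\le m$ and a polynomial bridge $(p,q)$ with degrees at most $m$.*

*Conversely, any two tensors with such an $m$-partition have at most $2m^3\max\{s,\binom{2m}{m}\}$ factors each.*

*If both links are among the logistic, probit, complementary log-log, identity and exponential functions, the bound on the entries can be dropped and $m$ depends only on $s$.*

For incompatible links, only (a) is possible, so $\theta\in\mathcal B_m$. By (2), a family of probability tensors with bounded scores and boundedly many factors under two incompatible links therefore has boundedly many factors under every link that can represent it.

## 3. Model selection

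Suppose that the data follow (1) with link $g_0$, dimension $s_0$, parameters $a_{i,0},R_{k,0}$ and score tensor $\theta^0$. We condition on the parameters and let $n\to\infty$, with $K=K_n\ge1$ arbitrary. The numbers $s_0\le s_{\max}$ and $M\ge1$ are fixed.

Let $\mathcal M_s$ be the set of tensors in (1) for which all coordinates of the $a_i$ and $R_k$ lie in $[-M,M]$. These sets are nested. For a link with values in $(0,1)$ and a penalty $\kappa(n,K)\ge0$, define

$$\ell_n(g,\theta)=\sum_{ijk}\Big[Y_{ijk}\log g(\theta_{ijk})+(1-Y_{ijk})\log\{1-g(\theta_{ijk})\}\Big],$$

$$\mathrm{IC}(g,s)=2\max_{\theta\in\mathcal M_s}\ell_n(g,\theta)-s\kappa(n,K).$$

This is the criterion of Shi et al. (2019), without their normalization of the first $s$ latent vectors. Let $\hat s(g)$ maximize it over $1\le s\le s_{\max}$. Let $(\hat g,\hat s)$ maximize it jointly over a finite set $\mathcal G$ of links and the same range of $s$.

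We use their distance between score tensors,

$$d(\theta,\theta')=\Big\{\frac1{n^2K}\sum_{ijk}(\theta_{ijk}-\theta'_{ijk})^2\Big\}^{1/2}.$$

Likelihood comparisons require a version of Theorem 2.1 for models that agree only approximately.

**Lemma 2.** *Let $g,\tilde g$ be incompatible, and fix $s$ and $M$. There is an $m$ such that for every $\varepsilon>0$ there is a $\delta>0$ for which*

$$d\big(g(\theta),\tilde g(\tilde\theta)\big)\le\delta\quad\Longrightarrow\quad d(\theta,\mathcal B_m)\le\varepsilon,$$

*for all $n,K$ and all $\theta,\tilde\theta\in\mathcal M_s$.*

Write $A_0=[a_{1,0},\dots,a_{n,0}]^T$ and $\bar K=\lambda_{\min}(\sum_kR_{k,0}^TR_{k,0})$. We use three conditions.

**(A1)** The links in $\mathcal G$ take values in $(0,1)$ and are pairwise incompatible, and $g_0\in\mathcal G$. All coordinates of the true parameters lie in $[-M,M]$.

**(A2)** $\liminf_n d(\theta^0,\mathcal B_m)>0$ for every $m$.

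**(A3)** $\lambda_{\min}(A_0^TA_0)\ge\bar cn$ for a constant $\bar c>0$.

Appendix B verifies (A2) for a broad class of latent distributions and shows that it cannot be omitted.

**Theorem 3.1.** *Assume (A1) and (A2).*

*(i) If $\kappa(n,K)=o(n^2K)$, then $\Pr(\hat g=g_0)\to1$, and*

$$\Pr\{\hat s(g)\ge s_{\max}-1\}\to1\quad\text{for every }g\in\mathcal G\setminus\{g_0\}.$$

*(ii) If (A3) also holds and $(n+K)\log(nK)\ll\kappa(n,K)\ll n^2\bar K$, then*

$$\Pr(\hat g=g_0,\ \hat s=s_0)\to1.$$

The penalty range in (ii) is that of Shi et al. (2019), and for a known link its conclusion is essentially their theorem. The new content concerns the link. Every penalty in this range drives the estimate to the top of the candidate list when the link is wrong, however large the fixed $s_{\max}$ is. The same penalty is consistent once the link is selected too.

## 4. Examples

### 4.1 Standard binary links

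**Lemma 3.** *The logistic link $1/(1+e^{-t})$, the probit link $\Phi(t)$, the complementary log-log link $1-\exp(-e^t)$ and the identity link are pairwise incompatible.*

Thus a probability tensor with at most $s$ factors under two of these links belongs to $\mathcal B_m$, where $m$ depends only on $s$. The probabilities may be arbitrarily small.

Suppose also that $R_k+R_k^T$ is positive definite for some $k$. For two entities $i,j$ in the same class,

$$0=\theta_{iik}-\theta_{ijk}-\theta_{jik}+\theta_{jjk}=(a_i-a_j)^TR_k(a_i-a_j),$$

so $a_i=a_j$. A logistic RESCAL model with such a relation and more than $m$ distinct latent vectors is therefore never a linear or probit RESCAL model with $s$ factors.

### 4.2 Links with a bridge

For the exponential and identity links, (3) reads $e^P=Q$. Exponential polynomials are entire functions of growth order at most one, so Hadamard's factorization theorem forces $P$ to be affine. There is no polynomial bridge. The models common to the linear and log-linear families therefore have probabilities of the form $\alpha_i\beta_j\gamma_k$ on each block. These are degree-corrected blockmodels (Karrer and Newman, 2011), with degree parameters allowed to vary between blocks.

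For $g(t)=\tilde g(t+t^3)$, the pair $(t,t+t^3)$ is a polynomial bridge. Every RESCAL model for $g$ is then a RESCAL model for $\tilde g$ with boundedly many factors. Thus all three cases of Theorem 2.1 occur.

## 5. Discussion

Away from blockmodels, the number of latent factors belongs to the pair formed by the graph and the link. At most one of the standard binary links gives a bounded answer, and the likelihood identifies it.

The constants $m$ and $\delta$ are not explicit. We therefore obtain no rate at which the number of factors grows under a wrong link, and no sample size at which Theorem 3.1 takes effect. That size may be large for links as close as the logistic and probit. Theorem 3.1 also concerns global maximizers over bounded parameter sets.

Analyticity of the links cannot be weakened to smoothness in Theorem 2.1. Two smooth links can agree on an interval and be unrelated elsewhere. They then share every model whose scores lie in that interval.

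## Appendix A. Proofs

### A.1 Proof of Lemma 1

Step 3 uses Wronskians in the manner of function field arguments such as Brownawell and Masser (1986). The idea that a vanishing tangent field should force algebraicity comes from Bogomolov and McQuillan (2016). The test for additivity in Step 5 is classical; compare Elekes and Rónyai (2000).

After relabeling coordinates and shrinking the box, we may assume that $F_{x_1}F_{y_1}$ has no zeros and that $G$ is bounded. In a shortest representation of a finite-rank kernel, the factors are linear combinations of its sections, so they inherit its regularity.

**Step 1: $f$ is analytic on an interval.** Freeze all coordinates except $x_1,y_1$, and call these $x,y$. Write $G=\sum_l\phi_l\psi_l$. After discarding a null set of values of $y$, we may take the $\psi_l$ linearly independent in $L^1$. There are then smooth compactly supported functions $\chi_l$ with

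$$\phi_l(x)=\int f(F(x,y))\chi_l(y)\,\mathrm dy.$$

The substitution $t=F(x,y)$ shows that $\phi_l$ is smooth. Hence $f$ is smooth on an interval, and we shrink the box so that $F$ maps into it.

For fixed $y_0$, the functions $\partial_y^jG(\cdot,y_0)$ lie in the finite-dimensional span of the sections of $G$. They therefore satisfy a relation $\sum_{j\le r}c_j\partial_y^jG(x,y_0)=0$ with $c_r=1$. In the variable $t=F(x,y_0)$, this is a linear differential equation for $f$ with analytic coefficients and leading coefficient $F_y^r\neq0$. Thus $f$ is analytic on an interval. We restore the other coordinates and work on a box $\mathcal X\times\mathcal Y$ that $F$ maps into this interval.

**Step 2: algebraic setting.** Let $\mathbb L$ and $\mathbb L'$ be the fraction fields of the complex-valued real-analytic functions on $\mathcal X$ and $\mathcal Y$. Multiplication embeds $\mathbb L\otimes_{\mathbb C}\mathbb L'$ in the corresponding field for $\mathcal X\times\mathcal Y$.

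Fix analytic vector fields $\partial$ on $\mathcal X$ and $\partial'$ on $\mathcal Y$ such that neither $\partial F$ nor $\partial'F$ vanishes identically. Put

$$\lambda=\partial'F/\partial F.$$

We shall show that, unless (i) holds, for every such pair of fields

$$\lambda\text{ is the product of a function of }x\text{ and a function of }y. \tag{4}$$

Write $F$ and $G$ as $\mathbb L'$-linear combinations of analytic functions $\phi_1,\dots,\phi_r$ of $x$. Let $\mathbb L_0\subset\mathbb L$ be generated over $\mathbb C$ by the $\phi_l$ and $\partial\phi_l$. Choose a smooth projective complex variety $V$ with function field $\mathbb L_0$, and let $V'$ be its base change to $\mathbb L'$. The function field $\mathbb F=\mathrm{Frac}(\mathbb L_0\otimes\mathbb L')$ of $V'$ contains $F$, $G$ and $\lambda$.

Call a prime divisor $D$ of $V'$ *fixed* if it is the base change of a prime divisor of $V$, and *moving* otherwise. Let $\mathcal O_D$ be its local ring. We use four facts.

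(F1) An element of $\mathbb F$ without poles lies in $\mathbb L'$, because $V'$ is smooth, projective and geometrically integral.

(F2) An element of $\mathbb F$ has no moving pole if and only if it lies in $\mathbb L\otimes\mathbb L'$. Indeed, it has no moving pole exactly when it lies in $\mathcal O(U)\otimes\mathbb L'$ for some nonempty affine open $U\subset V$, that is, in $\mathbb L_0\otimes\mathbb L'$. Also, $\mathbb L\otimes\mathbb L'$ is free over $\mathbb L_0\otimes\mathbb L'$ with a basis containing $1$. Its intersection with $\mathbb F$ is therefore $\mathbb L_0\otimes\mathbb L'$.

(F3) Every analytic vector field $\partial''$ on $\mathcal Y$ preserves $\mathcal O_D$, since $\mathcal O_D$ is a localization of some $\mathcal O(U)\otimes\mathbb L'$. If $D$ is fixed, then $\partial''h/h\in\mathcal O_D$ for every nonzero $h\in\mathbb F$. This holds because $\mathcal O_D$ then has a uniformizer in $\mathbb L_0$, which $\partial''$ annihilates.

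(F4) There is a constant $C$ such that $\mathrm{ord}_Dh\le Cj$ for every $D$ and every nonzero $h$ that is a polynomial of degree at most $j$ in the $\phi_l$ over $\mathbb L'$. To see this, choose an effective divisor $E$ that bounds the poles of all the $\phi_l$. In a fixed projective embedding, the effective divisor $\mathrm{div}(h)+jE$ has degree $j\deg E$.

**Step 3: transcendental $f$.** Suppose that the functions $t^\alpha f(t)^\beta$, for integers $\alpha,\beta\ge0$, are linearly independent. For an integer $\nu$, list those with $\alpha,\beta<\nu$ as $h_1,\dots,h_N$, where $N=\nu^2$. They are analytic, so their Wronskian $w$ is not identically zero. With rows indexed by $0\le l<N$, the chain rule and row operations give

$$W:=\det\big(\partial^{\,l}h_j(F)\big)=(\partial F)^{N(N-1)/2}w(F),$$

$$W':=\det\big(\partial'^{\,l}h_j(F)\big)=(\partial'F)^{N(N-1)/2}w(F).$$

The determinant $W'$ is a polynomial of degree at most $2\nu N$ in the $\phi_l$ over $\mathbb L'$. Moreover, $W'=\lambda^{N(N-1)/2}W$. Hence $W\in\mathbb F\cap(\mathbb L\otimes\mathbb L')$, and $W$ has no moving pole by (F2). For every moving $D$, (F4) now gives

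$$\frac{N(N-1)}2\,\mathrm{ord}_D\lambda\le\mathrm{ord}_DW'\le2C\nu N.$$

Letting $\nu\to\infty$ shows that $\mathrm{ord}_D\lambda\le0$. By (F2), $1/\lambda\in\mathbb L\otimes\mathbb L'$.

The same argument with $x$ and $y$ exchanged gives $\lambda\in\mathbb L\otimes\mathbb L'$. Thus $\lambda$ is a unit of $\mathcal O_D$ for every moving $D$. By (F3), each $\lambda_{y_b}/\lambda$ has no pole, fixed or moving. By (F1), it is a function of $y$ alone. This proves (4).

**Step 4: algebraic $f$.** Otherwise $\mathbb C(F,G)$ is the function field of a smooth projective curve $\Gamma$. Let $\Sigma\subset\Gamma$ be the nonempty set of poles of $F$ or $G$.

Suppose first that $\Gamma$ has genus zero and $\Sigma$ is one point. The functions with at most a simple pole there and no other pole form a two-dimensional space. Complex conjugation fixes $F$ and $G$, so it preserves this space. The space therefore contains a nonconstant real-valued function $H$, and $F=p(H)$, $G=q(H)$ for real polynomials $p,q$. Since $F$ has no moving pole, neither has $H$. By (F2), $H$ has finite rank on a box that avoids its denominators. This is (i).

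In all other cases, Riemann–Roch provides a nonzero differential $\omega=\varrho\,\mathrm dF$ on $\Gamma$ with at most simple poles, all in $\Sigma$. Indeed, such differentials form a space of dimension $\mathrm{genus}(\Gamma)+|\Sigma|-1$. We claim that $\varrho\,\partial'F\in\mathcal O_D$ for every $D$.

If $\mathrm{ord}_D$ is trivial on $\mathbb C(F,G)$, the claim follows from (F3). Otherwise it is centered at a point $z\in\Gamma$. Let $\tau$ be a local parameter at $z$.

- If $z\notin\Sigma$, then $\omega=h\,\mathrm d\tau$ with $h$ regular at $z$. Hence $\varrho\,\partial'F=h\,\partial'\tau\in\mathcal O_D$.
- If $z\in\Sigma$, then $F$ or $G$ has a pole along $D$, so $D$ is fixed. Here $\omega=h\,\mathrm d\tau/\tau$ with $h$ regular at $z$, and $\varrho\,\partial'F=h\,\partial'\tau/\tau\in\mathcal O_D$ by (F3).

By (F1), $\varrho\,\partial'F\in\mathbb L'$. By symmetry, $\varrho\,\partial F\in\mathbb L$. Taking the quotient proves (4).

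**Step 5: (4) implies (ii).** Write $F_{y_1}/F_{x_1}=\beta_1(y)/\alpha_1(x)$ with nonvanishing real-analytic $\alpha_1,\beta_1$. Put $\mu=F_{x_1}/\alpha_1=F_{y_1}/\beta_1$.

If $F_{y_b}\not\equiv0$, write $F_{y_b}/F_{x_1}=\phi(x)\psi(y)$. Choose $\chi\in\{1,y_1\}$ so that $\psi$ and $\chi\beta_1$ are linearly independent. Applying (4) with $\partial'=\partial_{y_b}+\chi\partial_{y_1}$ shows that $\phi\psi+\chi\beta_1/\alpha_1$ has rank at most one. Hence $\phi$ is proportional to $1/\alpha_1$, and $F_{y_b}/\mu$ depends only on $y$. Likewise, $F_{x_a}/\mu$ depends only on $x$.

Thus $\mathrm dF=\mu(\alpha+\beta)$ for nonvanishing one-forms $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$. It follows that $(\alpha+\beta)\wedge(\mathrm d\alpha+\mathrm d\beta)=0$. The components $\beta\wedge\mathrm d\alpha$ and $\alpha\wedge\mathrm d\beta$ vanish separately, so both forms are closed. Locally, $\alpha=\mathrm du$, $\beta=\mathrm dv$ and $F=P(u+v)$ with $P$ analytic.

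If $F$ has rank $r$, the translates $P(\cdot+v)$, restricted to an interval, span a space of dimension at most $r$. This space contains all the derivatives $P^{(j)}(\cdot+v_0)$. Hence $P$ is an exponential polynomial of order at most $r$. The same argument applies to $Q=f\circ P$. ∎

### A.2 Proof of Theorem 2.1

We use o-minimal expansions of the real field that admit analytic cell decomposition. In such a structure, every member of a definable family of sets is a disjoint union of a bounded number of *cells*. Each cell is a definable analytic submanifold that is analytically diffeomorphic to some $\mathbb R^j$, $j\ge0$.

The structure $\mathbb R_{\mathrm{an},\exp}$ has this property and defines the restriction to a bounded cube of any function analytic near its closure (van den Dries and Miller, 1994). The Pfaffian closure of the real field also has this property (Speissegger, 1999; Lion and Speissegger, 2000). It defines $\exp$ and $\Phi$ on all of $\mathbb R$.

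The next lemma is an instance of the usual dimension induction for analytic zero sets.

**Lemma 4.** *Let $h$ be analytic on a product $U_1\times U_2\times U_3$ of boxes, and definable in such a structure. There is an $m_0$ with the following property. Whenever $h=0$ on $S_1\times S_2\times S_3$, there are sets $S_l^*\supseteq S_l$, each a disjoint union of at most $m_0$ cells, such that $h=0$ on $S_1^*\times S_2^*\times S_3^*$.*

*Proof.* For $T\subseteq U_2\times U_3$, let

$$Z(T)=\{x\in U_1:h(x,\omega)=0\text{ for all }\omega\in T\}.$$

If $|T|\le N$, then $Z(T)$ is a disjoint union of at most $c(N)$ cells, for some finite $c(N)$.

Now let $T$ be arbitrary. We construct subsets $\emptyset=T_0\subseteq T_1\subseteq\cdots$ of $T$, with sizes bounded independently of $T$, such that $Z(T_j)\setminus Z(T)$ lies in a definable set of dimension at most $\dim U_1-j$.

Decompose $Z(T_j)$ into at most $c(|T_j|)$ cells. For each cell $\mathcal C\not\subseteq Z(T)$, add to $T_j$ a point $\omega\in T$ such that $h(\cdot,\omega)\not\equiv0$ on $\mathcal C$. This defines $T_{j+1}$. A nonempty open part of $\mathcal C$ lies outside $Z(T)$, so $\dim\mathcal C\le\dim U_1-j$. By analyticity, the zero set of $h(\cdot,\omega)$ in $\mathcal C$ has smaller dimension. These zero sets cover $Z(T_{j+1})\setminus Z(T)$, which completes the induction.

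After $\dim U_1+1$ steps we have $Z(T_j)=Z(T)$. Hence every $Z(T)$ has boundedly many cells. The same holds for the other two variables. Take $S_1^*=Z(S_2\times S_3)$. Define $S_2^*$ in the same way from $S_1^*\times S_3$, and then $S_3^*$ from $S_1^*\times S_2^*$. ∎

**Step 1: reduction to cells.** Take a basis matrix $A$ for the span of the rows and columns of the slices of $\theta$. Choose a maximal square submatrix with largest absolute determinant, and change basis so that it becomes the identity. By Cramer's rule, all entries of $A$ then lie in $[-1,1]$. The corresponding $R_k$ is a submatrix of the $k$th slice, so its entries lie in $[-M,M]$. Do the same for $\tilde\theta$, and pad with zeros to dimension $s$.

Put $x_i=(a_i,\tilde a_i)$ and $z_k=(R_k,\tilde R_k)$. For $x=(a,\tilde a)$, $y=(b,\tilde b)$ and $z=(R,\tilde R)$, define

$$F=a^TRb,\qquad G=\tilde a^T\tilde R\tilde b,\qquad h=g(F)-\tilde g(G). \tag{5}$$

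Apply Lemma 4 on cubes with coordinates in $(-M-1,M+1)$, taking $S_1=S_2=\{x_i\}$ and $S_3=\{z_k\}$. For the five links named in the theorem, apply it on the whole space. This is the only place where $M$ enters.

Classify an entity by the cells of $S_1^*$ and $S_2^*$ that contain $x_i$, and a relation by the cell that contains $z_k$. This gives an $m_0^2$-partition. Each block comes from a product $\mathcal C_1\times\mathcal C_2\times\mathcal C_3$ of cells on which $G=f\circ F$. Here $f=\tilde g^{-1}\circ g$ is analytic and increasing on the open interval $g^{-1}(\tilde g(\mathbb R))$.

If $F$ depends on at most one of $x,y,z$ on this product, we have (a). Assume from now on that it depends on at least two.

**Step 2: a polynomial bridge exists.** By the polynomial form of Lüroth's theorem, the subfield of $\mathbb R(t)$ generated by a polynomial bridge is generated by a single polynomial. Taking that polynomial as the variable gives a polynomial bridge $(p,q)$ and a real rational function $\rho=\rho_1/\rho_2$ with $\rho(p(t),q(t))=t$.

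Let $\Psi=0$ be the equation of the curve $\{(p(t),q(t)):t\in\mathbb C\}$, and let $\gamma=\deg\Psi$. These objects depend only on the links. Analytic continuation gives $\Psi(t,f(t))=0$ on the domain of $f$. Hence $\Psi(F,G)=0$ on the product of cells.

Since $F$ is nonconstant, $\rho_2(F,G)\not\equiv0$. The function $H=\rho(F,G)$ satisfies $p(H)=F$ and $q(H)=G$. The ring of convergent real power series is integrally closed, so $H$ extends analytically to the whole product. It remains to bound its rank uniformly.

Consider the polynomials

$$x\mapsto\Psi(F(x,\omega),G(x,\omega)),\qquad\omega\in\mathcal C_2\times\mathcal C_3,$$

on $\mathbb C^{2s}$. Their degrees are at most $\gamma$. The Zariski closure of the connected analytic manifold $\mathcal C_1$ is irreducible, so it lies in one irreducible component $V$ of their common zero set. The Bézout inequality (Heintz, 1983) gives $\deg V\le\gamma^{2s}$.

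Choose any $\omega_1,\dots,\omega_N$ for which $\rho_2(F,G)(\cdot,\omega_l)\not\equiv0$ on $\mathcal C_1$. The functions $H_l=\rho(F,G)(\cdot,\omega_l)$ are rational on $V$ and satisfy $p(H_l)=F(x,\omega_l)$. Let $\tilde V$ be the projective closure of their joint graph, with homogeneous coordinates $(x_0:x:H_1:\dots:H_N)$.

Homogenizing the equations $p(H_l)=F(x,\omega_l)$ shows that $\tilde V$ has no point with $x_0=0$ and $x=0$. Thus it misses the center of its birational linear projection onto the closure of $V$, and $\deg\tilde V=\deg V$.

An irreducible projective variety spans a linear space of dimension less than the sum of its dimension and its degree (Harris, 1992, Corollary 18.12). Therefore $H_1,\dots,H_N$ span a space of dimension at most $2s+\gamma^{2s}$. The admissible $\omega$ are dense, so by continuity the same bound holds for the span of all sections $H(\cdot,\omega)$ on $\mathcal C_1$. It holds likewise for the sections in $y$.

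Set $\eta_{ijk}=H(x_i,x_j,z_k)$ on the block and zero elsewhere. Then $s(\eta)\le2(2s+\gamma^{2s})$, which gives (c).

**Step 3: no polynomial bridge exists, local form.** Identify each cell with a Euclidean space. Rename the variables $\xi_1,\xi_2,\xi_3$ so that $F$ depends on $\xi_1$ and $\xi_2$, and $\xi_1$ is $x$ or $y$. By (5), $F$ and $G$ have finite rank across each split of the variables. Across the split between $\xi_1$ and $(\xi_2,\xi_3)$, their ranks are at most $s$.

Case (i) of Lemma 1 would give a polynomial bridge. Hence, on a box,

$$F=P(u_1(\xi_1)+v(\xi_2,\xi_3)),\qquad G=Q(u_1(\xi_1)+v(\xi_2,\xi_3)),$$

where $(P,Q)$ is a bridge with orders at most $s$. Shrink the box so that $P'(u_1+v)\neq0$ on it.

Apply Lemma 1 again inside this box, separating $\xi_2$ from the other variables. It gives $u_1+v=\chi(\bar u(\xi_2)+\bar v(\xi_1,\xi_3))$ with $\chi$ analytic. Differentiate in a coordinate of $\xi_1$ and a coordinate of $\xi_2$ on which $F$ depends. The left side becomes zero, so $\chi''=0$. Consequently, on a smaller box,

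$$F=P(u_1+u_2+u_3),\qquad G=Q(u_1+u_2+u_3), \tag{6}$$

where $u_l$ depends only on $\xi_l$, and $u_1,u_2$ are nonconstant.

**Step 4: extension of (6).** It suffices to extend each $u_l$ analytically to its whole cell, since (6) then persists and gives (b). Write $u=u_l$.

Let $\mathcal V$ be the complex span of the translates of $P$ and $Q$. It has a basis $t^je^{\zeta t}$, with $\zeta\in\Lambda$ and $0\le j<r_\zeta$, where $\Lambda$ is finite and closed under conjugation. By analyticity, translates by the numbers in any interval already span $\mathcal V$. The sum of the other two functions in (6) is nonconstant. Hence, for every $\varphi\in\mathcal V$, the function $\varphi\circ u$ is a linear combination of sections of $F$ and $G$, and it extends analytically to the cell.

If $t\in\mathcal V$, we are done. Otherwise $\Lambda$ has a nonzero element $\zeta_0$. Let $E_\zeta$ denote the extension of $e^{\zeta u}$. If $E_{\zeta_0}$ has no zero, then a branch of $\zeta_0^{-1}\log E_{\zeta_0}$ extends $u$, because the cell is simply connected. The extension is real, since it is real on an open set.

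Suppose that $E_{\zeta_0}$ has a zero. Restrict to a line through that zero and a point of the box. On this line, the meromorphic functions $E_\zeta'/(\zeta E_\zeta)$, for nonzero $\zeta\in\Lambda$, all coincide, because they equal $u'$ in the box. Let $c$ be their common residue at the zero. Then $c\zeta$ is the order of vanishing of $E_\zeta$.

Taking $\zeta=\zeta_0$ gives $c\ne0$, so every such $c\zeta$ is a positive integer. In particular $\bar\zeta_0/\zeta_0>0$, so $\zeta_0$ and $c$ are real. No function $te^{\zeta t}$ lies in $\mathcal V$, since otherwise $u$ would extend meromorphically along the line and $u'$ would have residue zero. Thus $P$ and $Q$ are real polynomials in $e^{t/c}$. This gives a polynomial bridge, a contradiction.

**Step 5: the converse.** Extend each block by zero. A block of type (a) needs at most two factors, and one of type (b) needs at most $2s$. In type (c), the rows and columns are restrictions of polynomials of degree at most $m$ in $m$ fixed vectors, so $2\binom{2m}m$ factors suffice. There are at most $m^3$ blocks. ∎

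### A.3 Proof of Lemma 2

Take $m=m(g,\tilde g,s,s^2M^3)$ from Theorem 2.1. If the claim fails, there is a sequence of pairs in $\mathcal M_s$, of arbitrary sizes, with $d(g(\theta),\tilde g(\tilde\theta))\to0$ and $d(\theta,\mathcal B_m)>\varepsilon$.

Use the notation of (5), with parameters in $[-M,M]$. Along a subsequence, the empirical distributions of the $x_i$ and of the $z_k$ converge weakly to measures $\mu$ and $\nu$. Then $\int h^2\,\mathrm d\mu\,\mathrm d\mu\,\mathrm d\nu=0$, so $h$ vanishes on the product of the supports.

Move every $x_i$ and $z_k$ to a nearest point of the corresponding support. The new tensors $\theta',\tilde\theta'\in\mathcal M_s$ satisfy $g(\theta')=\tilde g(\tilde\theta')$. Hence $\theta'\in\mathcal B_m$ by Theorem 2.1. By weak convergence, the mean squared displacement tends to zero. Since $F$ is Lipschitz on the cubes, $d(\theta,\theta')\to0$, a contradiction. ∎

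### A.4 Proof of Theorem 3.1

Put $\pi=g_0(\theta^0)$ and $\ell_n^0=\ell_n(g_0,\theta^0)$. Positive constants $c,C$ do not depend on $n$ or $K$.

Scores in $\mathcal M_{s_{\max}}$ lie in a fixed compact interval. On it, every $g\in\mathcal G$ is bi-Lipschitz and bounded away from $0$ and $1$. A parameter grid of mesh $\varepsilon$ has at most $(C/\varepsilon)^{C(n+K)}$ points and approximates all scores within $C\varepsilon$. Hoeffding's inequality and a union bound, for each fixed $\varepsilon$, give

$$\sup_{\theta\in\mathcal M_{s_{\max}}}|\ell_n(g,\theta)-\mathrm E\,\ell_n(g,\theta)|=o_p(n^2K). \tag{7}$$

The Hellinger affinity of two Bernoulli laws with means $p,p'$ is at most $1-(p-p')^2/8$. Hence

$$\mathrm E\exp\big[\{\ell_n(g,\theta)-\ell_n^0\}/2\big]\le\exp\{-n^2K\,d^2(g(\theta),\pi)/8\}.$$

Apply Markov's inequality on a grid of mesh $1/(n^2K)$. With probability tending to one,

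$$\ell_n(g,\theta)-\ell_n^0\le C(n+K)\log(nK)-cn^2K\,d^2(g(\theta),\pi) \tag{8}$$

for all $\theta\in\mathcal M_{s_{\max}}$.

*Proof of (i).* Fix $g\ne g_0$. By Lemma 2 and (A2), there is a $\delta>0$ such that, for large $n$,

$$d(g(\theta),\pi)\ge\delta\quad\text{for all }\theta\in\mathcal M_{s_{\max}}. \tag{9}$$

Pinsker's inequality and (7) give $\max_s\mathrm{IC}(g,s)\le2\ell_n^0-cn^2K$ with probability tending to one. Since $\mathrm{IC}(g_0,s_0)\ge2\ell_n^0-s_0\kappa$, we obtain $\Pr(\hat g=g_0)\to1$.

Next let $s\le s_{\max}-2$ and $\theta\in\mathcal M_s$. The residual $r_{ijk}=\pi_{ijk}-g(\theta_{ijk})$ is a Lipschitz function of $(a_{i,0},a_i)$, $(a_{j,0},a_j)$ and $(R_{k,0},R_k)$. Subdividing the parameter cubes gives an $N$-partition on whose blocks $r$ varies by at most $\delta/4$. Here $N$ does not depend on $n$, $K$ or $\theta$.

By (9) and $|r|\le1$, at least a fraction $3\delta^2/4$ of the entries have $|r_{ijk}|\ge\delta/2$. Some block $I\times J\times L$ therefore has at least $cn^2K$ entries and satisfies $\sigma r_{ijk}\ge\delta/4$ throughout, for one sign $\sigma$.

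For $0<\tau\le1$, put $\theta'=\theta+\sigma\tau\mathbf 1_{I\times J\times L}$. This tensor lies in $\mathcal M_{s+2}$. To represent it, append $(\mathbf 1_I(i),\mathbf 1_J(i))$ to $a_i$ and put $\sigma\tau\mathbf 1_L(k)$ in position $(s+1,s+2)$ of $R_k$.

The derivative of the expected log-likelihood in one score $t$ is

$$\frac{\{\pi_{ijk}-g(t)\}\,g'(t)}{g(t)\{1-g(t)\}}.$$

For a sufficiently small fixed $\tau$, it follows that $\mathrm E\,\ell_n(g,\theta')-\mathrm E\,\ell_n(g,\theta)\ge cn^2K$, uniformly in $\theta$. By (7) and $\kappa=o(n^2K)$, we have $\mathrm{IC}(g,s+2)>\mathrm{IC}(g,s)$ for all $s\le s_{\max}-2$, with probability tending to one.

*Proof of (ii).* Since $\bar K\le CK$, part (i) applies, and it remains to compare dimensions under $g_0$. For $s>s_0$, (8) gives

$$\mathrm{IC}(g_0,s)-\mathrm{IC}(g_0,s_0)\le C(n+K)\log(nK)-\kappa<0.$$

For $s<s_0$, we argue as in Lemma 3 of Shi et al. (2019). Stack the slices vertically. By (A3), the squared $s_0$th singular value of the stacked true tensor is at least $\bar c^2n^2\bar K$. The Eckart–Young theorem gives $n^2K\,d^2(\theta,\theta^0)\ge\bar c^2n^2\bar K$ for all $\theta\in\mathcal M_s$. By (8),

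$$\mathrm{IC}(g_0,s)-\mathrm{IC}(g_0,s_0)\le C(n+K)\log(nK)+s_0\kappa-cn^2\bar K<0.$$

Both comparisons hold with probability tending to one. ∎

### A.5 Proof of Lemma 3

For these links, a bridge extends to an identity of meromorphic functions on $\mathbb C$. The functions $P,Q$ are nonconstant and entire, with growth order at most one. By Picard's theorem, each omits at most one value.

The logistic function has infinitely many poles, so its composition with $P$ has a pole. The other three links are entire. This excludes every pair containing the logistic link.

The complementary log-log link never takes the value $1$. The function $\Phi$ takes it infinitely often, because the complementary error function has infinitely many zeros (Olver et al., 2010, Section 7.13). Thus $\Phi\circ Q$ takes the value $1$, which excludes this pair.

If $1-\exp(-e^P)=Q$, then $\exp(-e^P)$ has growth order at most one. Hadamard's theorem makes $e^P$ a polynomial, so $P$ is constant.

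If $\Phi(P)=Q$, then the entire function $e^{-P^2/2}=\sqrt{2\pi}\,Q'/P'$ has growth order at most one. Hence $P^2$ is a polynomial of degree at most one, and again $P$ is constant. ∎

## Appendix B. Discussion of Condition (A2)

Let the $a_{i,0}$ be independent draws from a compactly supported law $\mu$. Let $\Pi$ be the orthogonal projection onto the direction space of the affine hull of its support. Suppose that $\mu$ gives no mass to any proper affine subspace of that hull, and that

$$\liminf_n\frac1K\sum_k\|\Pi R_{k,0}\Pi\|_F^2>0.$$

The condition on $\mu$ allows densities on open sets, spheres and connected analytic curves, with or without an intercept coordinate. We show that (A2) holds almost surely.

Fix $m$. By compactness, there is a $\tau>0$ such that every slab $\{a:|v^Ta-t|\le\tau\}$, with $v$ a unit vector in the range of $\Pi$, has mass at most $1/(4m)$. Slabs form a Vapnik–Chervonenkis class. Almost surely, for large $n$, each of them therefore contains at most $n/(2m)$ of the latent vectors.

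Take $\beta\in\mathcal B_m$, and let $I$ be its largest entity class, so that $|I|\ge n/m$. Let $\bar A$ have as rows the vectors $a_{i,0}$, $i\in I$, centered at their mean. Then

$$\bar A^T\bar A\succeq\frac{\tau^2n}{2m}\,\Pi.$$

Centering the rows and columns of an $I\times I$ matrix is an orthogonal projection. In slice $k$, it annihilates $\beta$ and sends $\theta^0$ to $\bar AR_{k,0}\bar A^T$. Hence

$$d^2(\theta^0,\beta)\ge\frac{\tau^4}{4m^2}\cdot\frac1K\sum_k\|\Pi R_{k,0}\Pi\|_F^2,$$

which proves (A2).

To see that (A2) cannot be omitted, suppose that $\theta^0\in\mathcal B_m$ has uniformly bounded entries, and let $g$ be any link onto $(0,1)$. By (2) and the normalization in Step 1 of Section A.2, $g^{-1}(\pi)\in\mathcal M_{2m^3}$ once $M$ is large enough. If $\kappa\gg(n+K)\log(nK)$, inequality (8) then gives $\Pr\{\hat s(g)\le2m^3\}\to1$ for every fixed $s_{\max}$.
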